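\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\|\,#2)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Ce}{\mathcal{C}_{\mathrm{edge}}}
\newcommand{\PI}{P_{\mathrm{I}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Imitation-regularized Optimal Transport under Edge-cost Uncertainty: Exact Robustness and Sharp Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transport plan on a network should remain economical after a disaster. Oishi et al.\ proved that imitation-regularized optimal transport (I-OT) minimizes the worst-case cost over a set in which each path can be repriced separately. We strengthen this optimality result by admitting only time-invariant changes of the edge costs. I-OT remains exactly optimal, with the same value, whenever supply and demand are located at different nodes. For sufficiently long horizons, we give a necessary and sufficient condition for the value to be preserved. In general, on $n$ nodes and over $T$ steps, I-OT is optimal up to $O(\alpha n^2\log(nT))$, where $\alpha$ is the imitation weight and the prior starts from the supply distribution or the uniform one. The bound does not depend on the costs, the prior transitions, or the marginals, and it improves to $O(\alpha n\log(nT))$ on reversible networks. Two explicit logistics networks show that both orders are sharp.
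\end{abstract}

\section{Introduction}
Disasters can abruptly raise the cost of the roads on which a logistics system depends. One precaution is to spread the traffic over many routes, which Chen et al.\ \cite{chen} achieved with a Schr\"odinger bridge. Oishi et al.\ \cite{oishi} added prior knowledge to this approach through imitation-regularized optimal transport (I-OT). Their main result, \cite[Theorem 2]{oishi}, implies that I-OT minimizes the worst-case cost over an explicit set $\cC$ of path costs. This set has one free coordinate per path, so its dimension is typically exponential in the horizon. In contrast, both their cost model and their simulated disaster have one coordinate per edge. An upper bound on the worst-case cost passes to subsets of $\cC$, but optimality need not: I-OT might be paying for protection against scenarios that the network cannot produce.

Other equivalences between regularization and robustness leave this question open. They go back at least to Gr\"unwald and Dawid \cite{grunwald}. Paty and Cuturi \cite{paty} treat general convex regularizers in optimal transport (OT), and their result, applied to paths, again reprices paths separately. Eysenbach and Levine \cite{eysenbach} treat finite-horizon reinforcement learning with a robust set that depends on the policy. Time-invariant reward uncertainty is understood for discounted decision processes \cite{husain,derman,gadot}, where stationary policies suffice. Distributional uncertainty in Schr\"odinger bridges is studied in \cite{sul}. The difficulty in our setting is that the terminal constraint makes the optimal routing time-varying, whereas the perturbation is not.

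This study determines how much of the optimality of I-OT survives when only edge costs are uncertain. Theorem~\ref{thm:exact} identifies when nothing is lost, a case that includes the logistics instance of \cite{oishi}. Theorem~\ref{thm:bound} shows that the loss is always at most logarithmic in the horizon, and Theorem~\ref{thm:sharp} gives matching lower bounds. The main tool is Proposition~\ref{prop:dom}: all bridges of a non-negative matrix are dominated by one time-invariant Markov chain, up to a factor polynomial in the horizon. Unlike turnpike estimates such as \cite{chiarini}, it has no constant that depends on the reference dynamics. To our knowledge, these four results are new.

Section~\ref{sec:pre} reviews I-OT, and Section~\ref{sec:edge} introduces edge-cost uncertainty. The robustness theorems are proved in Section~\ref{sec:rob}. Section~\ref{sec:app} applies them to logistics networks and establishes sharpness. Section~\ref{sec:con} concludes.

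\section{Preliminary: I-OT and robustness over paths}\label{sec:pre}
This section fixes the notation and states the results that we take from earlier work.

\subsection{Imitation-regularized optimal transport}
Consider a directed graph with $n\ge2$ nodes, an edge set $\mathcal E$ that may contain self-loops, and edge costs $c:\mathcal E\to\mathbb R$. Paths may repeat nodes. Fix $T\ge1$, and let $\mathcal X$ be the set of paths $x=(x_0,\dots,x_T)$, with costs $C(x):=\sum_{t<T}c(x_t,x_{t+1})$. For a matrix $A$ and a path $y$ of any length, write $A(y):=\prod_t A_{y_t,y_{t+1}}$. The symbol $A^T$ denotes a matrix power.

The set $\mathcal P$ of \emph{plans} consists of the distributions $P$ on $\mathcal X$ whose initial and terminal marginals are $P_0=\nu_0$ and $P_T=\nu_T$. We assume $\mathcal P\neq\emptyset$. The target of imitation is $Q(x):=\mu(x_0)R(x)$. Here $R$ is a stochastic matrix that is positive exactly on $\mathcal E$, and $\mu$ is a distribution that is positive on $\supp\nu_0$.

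\begin{prob}[I-OT \cite{oishi}]\label{prob:iot}
Given $\alpha>0$, minimize $J(P):=\E_P[C]+\alpha\KL{P}{Q}$ over $P\in\mathcal P$.
\end{prob}

By strict convexity there is a unique solution $\PI$, and it does not depend on $\mu$. Put $J^*:=J(\PI)$. Define $K_{i,j}:=R_{i,j}e^{-c(i,j)/\alpha}$ on $\mathcal E$ and $K_{i,j}:=0$ elsewhere. For every distribution $P$ on $\mathcal X$,
\begin{equation}\label{eq:J}
J(P)=\alpha\sum_x P(x)\log\frac{P(x)}{\mu(x_0)K(x)} .
\end{equation}
Problem~\ref{prob:iot} is therefore a Schr\"odinger bridge problem.

\begin{proposition}[{\cite{chen}; see \cite[Proposition 1 and Theorem 1]{oishi}}]\label{prop:sb}
If all entries of $K^T$ are positive, then
\begin{equation}\label{eq:fg}
\PI(x)=f(x_0)K(x)g(x_T)
\end{equation}
for non-negative functions $f,g$ with $\supp f=\supp\nu_0$ and $\supp g=\supp\nu_T$. They are unique up to reciprocal constant factors.
\end{proposition}

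We call $K$ \emph{reversible} if $\sigma_iK_{i,j}=\sigma_jK_{j,i}$ for some positive vector $\sigma$. This holds, for example, if $c$ is symmetric and $R$ is reversible.

\subsection{Robustness over paths}
For $\Delta:\mathcal X\to\mathbb R$ and $\epsilon\in\mathbb R$, set
\[
\Lambda(\Delta):=\alpha\log\E_Q\big[e^{\Delta/\alpha}\big],\qquad
\cC:=\{C+\Delta:\Lambda(\Delta)\le\epsilon\}.
\]

\begin{proposition}[{\cite[Theorem 2]{oishi}}]\label{prop:old}
Every plan $P$ satisfies $\sup_{\tilde C\in\cC}\E_P[\tilde C]=J(P)+\epsilon$.
\end{proposition}

\section{Robust optimal transport with edge-cost uncertainty}\label{sec:edge}
We now restrict the uncertainty to the edges and compute the resulting objective.

\subsection{Formulation}
A change $\delta:\mathcal E\to\mathbb R$ of the edge costs adds $\Delta_\delta(x):=\sum_{t<T}\delta(x_t,x_{t+1})$ to the cost of $x$. The members of $\cC$ that arise in this way form the set
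\[
\Ce:=\{C+\Delta_\delta:\Lambda(\Delta_\delta)\le\epsilon\}.
\]
We call $\cC'$ \emph{admissible} if $\Ce\subseteq\cC'\subseteq\cC$. For instance, allowing $\delta$ to depend on time gives an admissible set.

\begin{prob}[Robust OT]\label{prob:rob}
Given an admissible set $\cC'$, minimize $W_{\cC'}(P):=\sup_{\tilde C\in\cC'}\E_P[\tilde C]$ over $P\in\mathcal P$.
\end{prob}

We compare the two problems through
\[
\Reg(\cC'):=W_{\cC'}(\PI)-\inf_{\mathcal P}W_{\cC'},\qquad
\Gap(\cC'):=J^*+\epsilon-\inf_{\mathcal P}W_{\cC'} .
\]
The regret is the worst-case cost lost by adopting the I-OT plan. The gap is the error in the value that I-OT predicts. Proposition~\ref{prop:old} gives $\Gap(\cC)=0$ and
\begin{equation}\label{eq:chain}
0\le\Reg(\cC')\le\Gap(\cC')\le\Gap(\Ce).
\end{equation}
A bound on $\Gap(\Ce)$ thus covers all admissible sets. We abbreviate $W:=W_{\Ce}$.

\subsection{Relation to I-OT}
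The \emph{load} of a distribution $P$ on $\mathcal X$ is $F^P_{i,j}:=\sum_{t<T}P(x_t=i,\,x_{t+1}=j)$. Telescoping in time gives
\begin{equation}\label{eq:div}
\sum_jF^P_{i,j}-\sum_jF^P_{j,i}=P_0(i)-P_T(i).
\end{equation}
The next formula is an instance of classical maximum-entropy duality \cite{csiszar,grunwald}. It reduces to Proposition~\ref{prop:old} when $\mathcal L$ contains all functions.

\begin{proposition}\label{prop:dual}
Let $\mathcal L$ be a linear space of functions on $\mathcal X$ that contains the constants. For every plan $P$,
\[
\sup_{\Delta\in\mathcal L,\ \Lambda(\Delta)\le\epsilon}\E_P[\Delta]
=\epsilon+\min\{\alpha\KL{P'}{Q}:\E_{P'}=\E_P\text{ on }\mathcal L\},
\]
where $P'$ ranges over distributions on $\mathcal X$ with arbitrary marginals. In particular,
\begin{equation}\label{eq:W}
W(P)=\epsilon+\min\{J(P'):F^{P'}=F^P\}.
\end{equation}
\end{proposition}
\begin{proof}
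Adding a constant to $\Delta$ shifts $\E_P[\Delta]$ and $\Lambda(\Delta)$ equally. The left side therefore equals $\epsilon+\sup_{\Delta\in\mathcal L}(\E_P[\Delta]-\Lambda(\Delta))$. For a linear functional $\ell$ on $\mathcal L$, put
\[
I(\ell):=\min\{\alpha\KL{P'}{Q}:\E_{P'}=\ell\text{ on }\mathcal L\},\qquad \min\emptyset:=\infty .
\]
This function is proper and convex, and its sublevel sets are compact. Its conjugate is $\max_{P'}(\E_{P'}[\Delta]-\alpha\KL{P'}{Q})=\Lambda(\Delta)$, by the Gibbs variational formula. The Fenchel--Moreau theorem gives the first claim. For $\mathcal L=\{\Delta_\delta\}$, the constraint reads $F^{P'}=F^P$, which also implies $\E_{P'}[C]=\E_P[C]$.
\end{proof}

\section{Provable robustness}\label{sec:rob}
This section first determines when the gap vanishes and then bounds it in general.

\subsection{Exact robustness}
\begin{thm}\label{thm:exact}
(a) Suppose that $\nu_0$ and $\nu_T$ have disjoint supports. Then, for every admissible $\cC'$, the plan $\PI$ solves Problem~\ref{prob:rob} and the optimal value is $J^*+\epsilon$. For $\cC'=\Ce$, the solutions are exactly the plans with the same load as $\PI$.

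(b) Let the supports be arbitrary, and suppose that all entries of $K^{\lfloor T/2\rfloor}$ are positive. The conclusions of (a) hold if the functions in \eqref{eq:fg} satisfy
\begin{equation}\label{eq:bal}
f(i)g(i)=\kappa\mu(i)\quad\text{for all nodes }i
\end{equation}
for some $\kappa\ge0$. Otherwise, $\Gap(\Ce)>0$.
\end{thm}
\begin{proof}
By \eqref{eq:chain}, \eqref{eq:div} and \eqref{eq:W}, the conclusions of (a) follow once we show that $\PI$ is the unique minimizer of $J$ among the distributions $P'$ with
\begin{equation}\label{eq:net}
P'_0-P'_T=\nu_0-\nu_T .
\end{equation}

(a) On $\supp\nu_0$, equation \eqref{eq:net} gives $P'_0=\nu_0+P'_T\ge\nu_0$. Both $P'_0$ and $\nu_0$ have total mass one, so $P'_0=\nu_0$, and then $P'_T=\nu_T$. Hence $P'\in\mathcal P$, where $\PI$ is the unique minimizer.

(b) Since $K$ has no zero row, $K^s$ is positive for every $s\ge\lfloor T/2\rfloor$. In particular, Proposition~\ref{prop:sb} applies.

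Assume \eqref{eq:bal}. If $\kappa=0$, the supports are disjoint and (a) applies. Let $\kappa>0$, and let $P'$ satisfy \eqref{eq:net} and $J(P')<\infty$. Then $\supp P'_0\subseteq\supp\mu$, where $f$ and $g$ are positive. Moreover, $\supp P'_T\subseteq\supp P'_0\cup\supp\nu_T$, where $g$ is positive. On $\supp P'$ we thus have
\[
\frac{\PI(x)}{\mu(x_0)K(x)}=\kappa\,\frac{g(x_T)}{g(x_0)}>0 .
\]
With \eqref{eq:J} and \eqref{eq:net}, this yields
\[
\frac{J(P')}{\alpha}=\KL{P'}{\PI}+\log\kappa+\sum_{i\in\supp g}\big(\nu_T(i)-\nu_0(i)\big)\log g(i).
\]
Only the first term depends on $P'$, so $\PI$ is the unique minimizer.

Conversely, assume $\Gap(\Ce)=0$. Then $W(\PI)=J^*+\epsilon$, so by \eqref{eq:W} the plan $\PI$ minimizes $J$ among all distributions with its load. If $fg\equiv0$, take $\kappa=0$. Otherwise choose $i$ with $f(i)g(i)>0$, which implies $\mu(i)>0$. Let $j\ne i$ satisfy $\mu(j)>0$.

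Positivity of $K^{\lfloor T/2\rfloor}$ and $K^{\lceil T/2\rceil}$ provides a closed path $x\in\mathcal X$ that starts at $i$ and visits $j$. Let $y$ be a cyclic rotation of $x$ that starts at $j$. The two paths use each edge equally often, so moving a small mass from $x$ to $y$ preserves the load. By \eqref{eq:J} and \eqref{eq:fg}, the one-sided derivative of $J/\alpha$ at $\PI$ along this move is
\[
\log\frac{f(j)g(j)}{\mu(j)}-\log\frac{f(i)g(i)}{\mu(i)}\in[-\infty,\infty).
\]
It must be non-negative. Hence $f(j)g(j)>0$, and exchanging $i$ and $j$ shows that the two ratios are equal. Finally, $\mu(j)=0$ implies $\nu_0(j)=0$ and so $f(j)=0$. This proves \eqref{eq:bal}.
\end{proof}

\begin{remark}\label{rem:Q}
The proof of (a) does not use the Markov property of $Q$. It applies to any distribution $Q$ on $\mathcal X$ with $J^*<\infty$. Part (b) gives a role to $\mu$, which has no effect on $\PI$. If $\supp\nu_0\subseteq\supp\nu_T$, exactly one choice closes the gap, namely $\mu\propto fg$. If the supports intersect without this inclusion, no choice does.
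\end{remark}

\subsection{Uniform robustness}
To bound the gap, we imitate the time-varying bridges of $K$ by one time-invariant chain. Define
\begin{equation}\label{eq:gamma}
\eta:=\frac1{n(T+1)},\qquad
\gamma:=\begin{cases}5n\log(1/\eta)&\text{if $K$ is reversible},\\ 3n^2\log(1/\eta)&\text{otherwise}.\end{cases}
\end{equation}

\begin{proposition}\label{prop:dom}
Let $K$ be any non-negative $n\times n$ matrix with support $\mathcal E$ and no zero row. There is a stochastic matrix $M$ with support $\mathcal E$ such that $M_{i,j}\ge\eta$ on $\mathcal E$ and
\begin{equation}\label{eq:dom}
\frac{K(x)}{(K^T)_{x_0,x_T}}\le e^{\gamma}M(x)\qquad\text{for all }x\in\mathcal X .
\end{equation}
\end{proposition}

The proof assigns a growth rate to each node and shows that these rates control the weight of every closed path. Step~3 removes and reinserts closed paths, a device borrowed from the study of max-plus matrix powers \cite{nachtigall,hartmann}.

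\begin{proof}
The left side of \eqref{eq:dom} is at most one. If $T<n$, it therefore suffices to take $M$ uniform on the outgoing edges, since then $M(x)\ge n^{-T}\ge e^{-\gamma}$. Assume $T\ge n$, and put $\theta:=e^{-1}\eta^{n(n-1)}$.

\emph{Step 1: returns of a stochastic matrix.} Let $A$ be a stochastic matrix on at most $n$ nodes. We claim that there is a non-empty set $U$ of nodes such that every $i\in U$ admits $p\in\{1,\dots,n\}$ with
\begin{equation}\label{eq:ret}
\big((A_U)^s\big)_{i,i}\ge\theta\qquad\text{for all multiples $s\le T$ of $p$},
\end{equation}
where $A_U$ is the principal submatrix on $U$.

Call an edge \emph{large} if its entry is at least $\eta$. The large entries of each row sum to at least $1-n\eta=T/(T+1)$. Let $U$ be a strongly connected component of the graph of large edges that no large edge leaves. All paths in this step use only large edges. Each $i\in U$ lies on a simple cycle; let $p\le n$ be its length. If $s\le p(n-1)$, repeating this cycle gives weight at least $\eta^s\ge\theta$.

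Otherwise, put $s':=s-p(n-1)$. The paths of length $s'$ from $i$ stay in $U$ and have total weight at least $(T/(T+1))^T\ge e^{-1}$. Take one of them, ending at $j$, and any path from $j$ to $i$, of length $l$. Together they form a closed path of length $s'+l$. The path from $j$ to $i$, followed by $p-1$ copies of this closed path, has length $pl+(p-1)s'$, a multiple of $p$.

Now take a shortest path from $j$ to $i$ whose length is a multiple of $p$. Its nodes at times $0,p,2p,\dots$ are distinct, so its length is at most $p(n-1)$. Appending copies of the simple cycle makes the length exactly $p(n-1)$. Thus every path of length $s'$ from $i$ extends to a closed path of length $s$, and the extension has weight at least $\eta^{n(n-1)}$. This proves \eqref{eq:ret}.

\emph{Step 2: growth rates.} For each node $i$ that lies on a cycle of $\mathcal E$, define
\begin{equation}\label{eq:lam}
\lambda_i:=\max_{1\le p\le n}\ \min_{1\le s\le T,\ p\mid s}\big(\theta^{-1}(K^s)_{i,i}\big)^{1/s}.
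\end{equation}
Taking $p$ to be the length of a simple cycle through $i$ shows that $\lambda_i>0$.

Fix a strongly connected component of $\mathcal E$ that contains a cycle. On this component, let $\rho$ and $h>0$ be the Perron eigenvalue and right eigenvector of $(K_{i,j}/\lambda_i)$. The matrix $A_{i,j}:=K_{i,j}h_j/(\rho\lambda_ih_i)$ is stochastic there, and every closed path $y$ of length $s$ in the component satisfies
\begin{equation}\label{eq:closed}
K(y)=\rho^sA(y)\prod_{t<s}\lambda_{y_t}.
\end{equation}
Apply Step~1 to $A$, and choose $i\in U$ with the smallest $\lambda_i$. By \eqref{eq:ret} and \eqref{eq:closed}, there is $p\le n$ such that $(K^s)_{i,i}\ge\theta(\rho\lambda_i)^s$ for all multiples $s\le T$ of $p$. Definition \eqref{eq:lam} then gives $\lambda_i\ge\rho\lambda_i$. Hence $\rho\le1$.

Carry out this construction in every such component. For nodes on no cycle, choose arbitrary stochastic rows supported in $\mathcal E$. This defines a stochastic matrix $A$ on all nodes. With $d_i$ the out-degree of $i$, set
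\[
M_{i,j}:=\frac{TA_{i,j}+1/d_i}{T+1}\qquad\text{for }(i,j)\in\mathcal E .
\]
Then $M$ is stochastic, $M_{i,j}\ge\eta$ on $\mathcal E$, and $A_{i,j}\le(1+1/T)M_{i,j}$.

\emph{Step 3: comparison of paths.} Let $x\in\mathcal X$. Since $T\ge n$, it visits a node that lies on a cycle. Among such visited nodes, choose $i$ with the largest $\lambda_i$, and let $p$ attain the maximum in \eqref{eq:lam}. Split $x$ at one visit to $i$. From each of the two parts, delete closed subpaths whose length is a positive multiple of $p$ until none remains.

In each reduced part, the pairs (node, time modulo $p$) are distinct. The two parts therefore form a path $z$ from $x_0$ through $i$ to $x_T$ of length at most $2np-2$. The total deleted length $s$ is a multiple of $p$. Applying \eqref{eq:closed} with $\rho\le1$ to each deleted closed path gives
\[
K(x)\le K(z)\lambda_i^s\Big(1+\frac1T\Big)^s\frac{M(x)}{M(z)}\le e\,\eta^{-(2np-2)}K(z)\lambda_i^sM(x).
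\]
On the other hand, inserting the closed paths of length $s$ into $z$ at the chosen visit to $i$ gives
\[
(K^T)_{x_0,x_T}\ge K(z)(K^s)_{i,i}\ge\theta K(z)\lambda_i^s .
\]
Hence \eqref{eq:dom} holds with the factor
\begin{equation}\label{eq:factor}
e\,\theta^{-1}\eta^{-(2np-2)}
\end{equation}
in place of $e^\gamma$. As $p\le n$ and $\eta\le1/4$, this factor is at most $e^2\eta^{-(3n^2-n-2)}\le\eta^{-3n^2}$.

\emph{Step 4: the reversible case.} Take $\theta:=\eta^{n-1}/(en)$ instead, and allow only $p=2$ in \eqref{eq:lam}. All edges are two-way, so every $\lambda_i$ is positive. In each component, the matrix $A$ of Step~2 is reversible with respect to $\pi_i:=\sigma_i\lambda_ih_i^2$. A large edge $(k,l)$ satisfies $\pi_l\ge\pi_lA_{l,k}=\pi_kA_{k,l}\ge\eta\pi_k$. Therefore $\pi_i/\pi_j\ge\eta^{n-1}$ for $i,j\in U$. For $2t\le T$, the Cauchy--Schwarz inequality gives
\[
\big((A_U)^{2t}\big)_{i,i}=\sum_{j\in U}\frac{\pi_i}{\pi_j}\Big[\big((A_U)^t\big)_{i,j}\Big]^2
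\ge\frac{\eta^{n-1}}{n}\Big(\frac{T}{T+1}\Big)^{2t}\ge\theta .
\]
This is \eqref{eq:ret} with $p=2$, and Steps~2 and~3 apply unchanged. The factor \eqref{eq:factor} becomes $e^2n\,\eta^{-(5n-3)}\le\eta^{-5n}$.
\end{proof}

\begin{thm}\label{thm:bound}
There is a single cost $\tilde C\in\Ce$, independent of $\nu_0$, $\nu_T$ and $\mu$, under which every plan $P$ satisfies
\begin{equation}\label{eq:single}
\E_P[\tilde C]\ge J^*+\epsilon-\alpha\big(\gamma+\KL{\nu_0}{\mu}\big).
\end{equation}
Consequently, for every admissible $\cC'$,
\begin{equation}\label{eq:main}
\Reg(\cC')\le\Gap(\cC')\le3\alpha n^2\log\big(n(T+1)\big)+\alpha\KL{\nu_0}{\mu}.
\end{equation}
If $K$ is reversible, $3n^2$ can be replaced by $5n$.
\end{thm}
\begin{proof}
Take $M$ from Proposition~\ref{prop:dom} and set
\begin{equation}\label{eq:delta}
\delta(i,j):=\alpha\log\frac{M_{i,j}}{R_{i,j}}+\frac\epsilon T,\qquad \tilde C:=C+\Delta_\delta .
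\end{equation}
Since $M$ is stochastic, $\Lambda(\Delta_\delta)=\epsilon$, so $\tilde C\in\Ce$. By \eqref{eq:dom},
\[
\tilde C(x)=\epsilon+\alpha\log\frac{M(x)}{K(x)}\ge\epsilon-\alpha\gamma-\alpha\log(K^T)_{x_0,x_T}.
\]
Let $\xi$ be the law of $(x_0,x_T)$ under $P$. Then $\hat P(x):=\xi(x_0,x_T)K(x)/(K^T)_{x_0,x_T}$ is a plan. From \eqref{eq:J} and $\xi(i,j)\le\nu_0(i)$,
\[
J^*\le J(\hat P)=\alpha\sum_{i,j}\xi(i,j)\log\frac{\xi(i,j)}{\mu(i)(K^T)_{i,j}}
\le\alpha\KL{\nu_0}{\mu}-\alpha\E_P\big[\log(K^T)_{x_0,x_T}\big].
\]
The last two displays give \eqref{eq:single}, and \eqref{eq:chain} gives the remaining claims.
\end{proof}

The term $\KL{\nu_0}{\mu}$ vanishes for $\mu=\nu_0$ and is at most $\log n$ for uniform $\mu$. In either case, the regret per time step is $O(\alpha n^2\log(nT)/T)$, uniformly in all other data.

\begin{remark}\label{rem:easy}
Two simpler choices of $M$ do not give this result. The uniform random walk gives $T\log n$ in place of $\gamma$, which is better only for short horizons. For primitive $K$, the transition matrix $A$ of the Ruelle--Bowen walk \cite{chen} gives $-\log\min_{i,j}(A^T)_{i,j}$. This stays bounded as $T\to\infty$ for fixed data, but it is not bounded uniformly in $c/\alpha$.
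\end{remark}

\begin{remark}
Like $\cC$, the set $\Ce$ permits cost decreases. However, \eqref{eq:main} holds for every subset of $\cC$ that contains the one cost \eqref{eq:delta}. If $\epsilon\ge\alpha T\log(1/\eta)$, then $\delta\ge0$. For such budgets, the bound remains valid when edge costs can only increase.
\end{remark}

\section{Application to logistics}\label{sec:app}
In the automotive parts network of \cite{oishi}, supply is located at three nodes and demand at the others. By Theorem~\ref{thm:exact}(a) and Remark~\ref{rem:Q}, the I-OT plan for that network minimizes the worst-case cost over $\Ce$ exactly. We now examine the opposite situation, in which vehicles must return to their depot, and show analytically that Theorem~\ref{thm:bound} is sharp there.

\subsection{Formulation}
Let $\nu_0=\nu_T$ be concentrated at a depot $o$, and let $\mu$ be uniform. A \emph{tour} is a path in $\mathcal X$ from $o$ to $o$. We consider
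\[
K_{i,j}=B_{i,j}e^{-\beta\bar c(i,j)},\qquad \beta>0,
\]
where $B$ is positive exactly on $\mathcal E$. For any $R$, this matrix is realized by $c(i,j)=\alpha\log(R_{i,j}/K_{i,j})$. Adding a constant to $c$ makes it positive without changing $\PI$ or the regret.

Let $\bar C$ be the path cost associated with $\bar c$. We arrange that the minimum of $\bar C$ over the tours is zero, and denote the set of minimizers by $\mathcal Z$. Let $P_\infty$ be the plan on $\mathcal Z$ proportional to $B(x)$. For a plan $P$ with load $F$, put
\[
F_i:=\sum_jF_{i,j},\qquad \Phi(P):=\sum_{i,j}F_{i,j}\log\frac{F_{i,j}}{F_iB_{i,j}},
\]
where terms with $F_{i,j}=0$ are omitted.

\begin{proposition}\label{prop:low}
For every plan $P$ supported on $\mathcal Z$,
\[
\liminf_{\beta\to\infty}\Reg(\Ce)\ge\alpha\big(\Phi(P_\infty)-\Phi(P)-\log n\big).
\]
\end{proposition}
\begin{proof}
Let $F$ be the load of an arbitrary plan $\tilde P$, and put $H:=-\sum_{i,j}F_{i,j}\log(F_{i,j}/F_i)$. Any $P'$ with load $F$ has Shannon entropy at most $\log n+H$. This follows from Gibbs' inequality against the chain with uniform initial law and transitions $F_{i,j}/F_i$ (chosen arbitrarily where $F_i=0$). By \eqref{eq:div}, the law $(F_i/T)_i$ is stationary for these transitions. The stationary chain has load $F$ and entropy at least $H$. Hence \eqref{eq:J} and \eqref{eq:W} give
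\[
0\le\frac{W(\tilde P)-\epsilon}{\alpha}-\beta\,\E_{\tilde P}[\bar C]-\Phi(\tilde P)\le\log n .
\]
Use the lower bound for $\PI$ and the upper bound for $P$. The claim follows because $\E_{\PI}[\bar C]\ge0=\E_P[\bar C]$, $\PI\to P_\infty$ as $\beta\to\infty$, and $\Phi$ is continuous.
\end{proof}

\subsection{Results}
\begin{thm}\label{thm:sharp}
There are strongly connected, aperiodic instances with uniform $\mu$ that have the following properties.

(a) For every $n\ge2$ and all sufficiently large $T$, an instance with reversible $K$ satisfies
\[
\Reg(\Ce)\ge\tfrac12\alpha(n-1)\log T .
\]

(b) For every $m\ge30$ and every $T\ge m^8$ divisible by $m+1$, an instance with $n=4m$ nodes satisfies
\[
\Reg(\Ce)\ge\tfrac1{128}\alpha n^2\log T .
\]
Thus neither bound of Theorem~\ref{thm:bound} can be improved by more than a constant factor, for the regret or for the gap.
\end{thm}

\begin{proof}[Proof of (a)]
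Take a line with nodes $o=0,1,\dots,n-1$, two-way links between neighbors, and a self-loop at each node. Let $B=1$ on all edges, $T\ge4n$, and
\[
\bar c(k,k)=-k,\qquad \bar c(k-1,k)=\bar c(k,k-1)=T/2-2k+1>0 .
\]
Then $K$ is symmetric. A tour whose farthest node is $k$ crosses each of the first $k$ links at least twice, at a total cost of at least $k(T-2k)$. It uses at most $T-2k$ self-loops, each of cost at least $-k$. Its cost is therefore non-negative. The cost is zero only for the tour that goes directly to $k$, waits, and returns directly. Thus $\mathcal Z$ consists of $n$ tours, and $P_\infty$ is uniform on them.

Let $P$ give these tours fixed weights $q_k>0$. The self-loop at $k$ has load $q_k(T-2k)$. The link loads do not depend on $T$ and sum to $\sum_k2kq_k$. As $T\to\infty$, each self-loop contributes $O(1)$ to $\Phi$, and a link with load $F_{i,j}$ contributes $-F_{i,j}\log T+O(1)$. Hence
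\[
\Phi(P)=-\Big(\sum_k2kq_k\Big)\log T+O(1).
\]
The sum equals $n-1$ for $P_\infty$. It equals $\frac74(n-1)$ for the plan that adds mass $3/4$ on the farthest tour to $P_\infty/4$. Proposition~\ref{prop:low} proves the claim when first $T$ and then $\beta$ is taken large.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{The network.} Put $p:=m+1$. The $4m$ nodes are
\[
o=u_0;\quad u_1,\dots,u_{m-1};\quad w_1,\dots,w_m;\quad v_2,\dots,v_m;\quad a_1,\dots,a_p .
\]
There are three types of edges:
\begin{itemize}
\item Route: the edges of the $m$ cycles $(o,u_1,\dots,u_{k-1},w_k,v_{k+1},\dots,v_m,o)$, $1\le k\le m$, each of length $p$.
\item Ring: the edges $w_1\to w_2\to\dots\to w_m\to w_1$.
\item Outer: the cycle $a_1\to\dots\to a_p\to a_1$, the entrance $o\to a_1$, and the exit $a_{m-1}\to o$.
\end{itemize}
The graph is strongly connected, and it is aperiodic because it has cycles of lengths $m$ and $m+1$. Let $B_{u_{k-1},w_k}=1/(m-k+1)$ for $1\le k\le m$ and $B_{u_{k-1},u_k}=(m-k)/(m-k+1)$ for $1\le k<m$. Let $B=1$ on all other edges. Each route cycle then has weight $1/m$. Set
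\[
N:=m^2-m+1,\qquad \tau_0:=p+m^2,\qquad L:=m^2(T-\tau_0)-N>0 .
\]
Let $\bar c$ be $0$ on route edges, $1$ on ring edges, $L-m^2$ on the entrance, and $-m^2$ on the other outer edges.

\emph{The cheapest tours.} Cutting a tour at its visits to $o$ produces outer excursions, which use outer edges, and inner excursions, which do not. Suppose that a tour has $b$ outer excursions, spends $\tau$ steps on inner excursions, and uses ring edges $l$ times. Then
\[
\bar C=l-m^2(T-\tau)+bL .
\]
If $b\ge2$, then $\bar C\ge m^2(T-2\tau_0)-2N>0$. If $b=0$, then $\bar C=l$, which vanishes exactly on the concatenations of $T/p$ route cycles.

If $b=1$, then $\bar C=l-N+m^2(\tau-\tau_0)$. An outer excursion has length $m$ plus a multiple of $p$. An inner excursion that uses $w_m\to w_1$ exactly $r'$ times has length $p+r'm$. Indeed, that edge lowers the node index by $m-1$, and every other edge raises it by one, if the final $o$ is given index $p$. Thus $\tau=kp+rm$, where $k$ counts the inner excursions and $r$ the uses of $w_m\to w_1$. Since $p\mid T$, we get $p\mid r+1$. Hence $r\ge m$, $k\ge1$, and $\tau\ge\tau_0$.

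If $\tau>\tau_0$, then $\bar C\ge m^2-N>0$. If $\tau=\tau_0$, then $k=1$ and $r=m$. Between successive uses of $w_m\to w_1$, the excursion must stay on the ring, because leaving it leads to $o$. Therefore $l\ge m+(m-1)^2=N$. Equality holds for exactly one excursion, which reaches $w_m$ through $u_1,\dots,u_{m-1}$ and finally leaves $w_1$ through $v_2,\dots,v_m$. As $T-\tau_0\equiv m\pmod p$, there is exactly one outer excursion of the remaining length. The two excursions can occur in either order.

Consequently, $\mathcal Z$ consists of the concatenations of route cycles, of total $B$-weight $1$, and two further tours, of $B$-weight $1/m$ each. Let $P^{(q)}$ spread mass $1-q$ uniformly over the first group and mass $q$ uniformly over the second. Then $P_\infty=P^{(q_0)}$ with $q_0:=2/(m+2)\le1/16$.

\emph{Estimates of $\Phi$.} Call the ring edges, the entrance and the exit \emph{special}, and the other edges \emph{regular}. The special edges leave distinct nodes, and $B$ is stochastic on the regular edges. Let $r_i$ and $s_i$ be the regular and special loads that leave $i$. Then $\Phi=D-\sum_{i:s_i>0}\psi_i$, where
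\[
D:=\sum_{(i,j)\text{ regular}}F_{i,j}\log\frac{F_{i,j}}{r_iB_{i,j}},\qquad
\psi_i:=r_i\log\frac{r_i+s_i}{r_i}+s_i\log\frac{r_i+s_i}{s_i}.
\]
The function $D$ is non-negative and convex in the load. It equals $0$ at $P^{(0)}$. It equals $\log m$ at $P^{(1)}$, which uses at most one regular edge out of each node. Thus $0\le D\le\log m$ for all $P^{(q)}$. Since $r_i+s_i\le T$, we also have
\[
s_i\log(r_i/s_i)\le\psi_i\le s_i\log(eT/s_i).
\]
Under $P^{(q)}$, every special load lies in $[q,qm]$, and their sum is $qS$ with $S:=N+2$.

For $q=q_0$ we have $e/q_0\le m^2\le T^{1/4}$, so
\[
\Phi(P_\infty)\ge-q_0S\log(eT/q_0)\ge-\tfrac5{64}S\log T .
\]
For $q=1/2$, every node with a special edge has $r_i\ge T/(2pm)$. At $o$ and at the nodes $w_k$, this load comes from the route cycles. At $a_{m-1}$, the regular load is $(T-\tau_0-m)/(2p)$. Hence $r_i/s_i\ge T/(pm^2)\ge\sqrt T$, and
\[
\Phi(P^{(1/2)})\le\log m-\tfrac14S\log T .
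\]
Proposition~\ref{prop:low} now gives
\[
\liminf_{\beta\to\infty}\frac{\Reg(\Ce)}{\alpha}\ge\tfrac{11}{64}(m^2-m+3)\log T-\log(4m^2)>\frac{m^2}{8}\log T,
\]
where we used $4m^2\le T$ and $m\ge30$. As $m^2/8=n^2/128$, a sufficiently large $\beta$ completes the proof.
\end{proof}

The costs in these instances depend on $T$. By Remark~\ref{rem:easy}, this is unavoidable on a strongly connected, aperiodic graph. Theorem~\ref{thm:sharp} therefore describes the worst network for a given horizon.

\section{Conclusion}\label{sec:con}
We extended the minimax optimality of I-OT from perturbations of individual paths to time-invariant perturbations of edges. The optimality is exact when supply and demand are separated, and condition \eqref{eq:bal} decides whether the value is preserved for long horizons. For a uniform initial prior and large $T$, the largest possible loss has order $\alpha n^2\log T$ on general networks and $\alpha n\log T$ on reversible ones.

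Two questions remain open. We have not determined the best constants in Theorem~\ref{thm:bound}. In addition, our guarantee for pure cost increases needs a large budget $\epsilon$, and the case of small budgets requires a different argument.

\begin{thebibliography}{99}
\bibitem{chen} Y. Chen, T. T. Georgiou, M. Pavon, and A. Tannenbaum, ``Robust transport over networks,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~9, 2017.
\bibitem{oishi} K. Oishi, Y. Hashizume, T. Jimbo, H. Kaji, and K. Kashima, ``Imitation-regularized optimal transport on networks: Provable robustness and application to logistics planning,'' arXiv:2402.17967, 2024.
\bibitem{grunwald} P. D. Gr\"unwald and A. P. Dawid, ``Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory,'' \emph{Ann. Statist.}, vol.~32, no.~4, 2004.
\bibitem{paty} F.-P. Paty and M. Cuturi, ``Regularized optimal transport is ground cost adversarial,'' in \emph{Proc. ICML}, 2020.
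\bibitem{eysenbach} B. Eysenbach and S. Levine, ``Maximum entropy RL (provably) solves some robust RL problems,'' in \emph{Proc. ICLR}, 2022.
\bibitem{husain} H. Husain, K. Ciosek, and R. Tomioka, ``Regularized policies are reward robust,'' arXiv:2101.07012, 2021.
\bibitem{derman} E. Derman, M. Geist, and S. Mannor, ``Twice regularized MDPs and the equivalence between robustness and regularization,'' arXiv:2110.06267, 2021.
\bibitem{gadot} U. Gadot et al., ``Solving non-rectangular reward-robust MDPs via frequency regularization,'' arXiv:2309.01107, 2023.
\bibitem{sul} J. Sul, P. Theodoropoulos, V. Pacelli, J. Choi, and E. Theodorou, ``Distributionally robust Schr\"odinger bridge,'' arXiv:2610.02043, 2026.
\bibitem{chiarini} A. Chiarini, G. Conforti, G. Greco, and Z. Ren, ``Entropic turnpike estimates for the kinetic Schr\"odinger problem,'' arXiv:2108.09161, 2021.
\bibitem{csiszar} I. Csisz\'ar, ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Ann. Probab.}, vol.~3, no.~1, 1975.
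\bibitem{nachtigall} K. Nachtigall, ``Powers of matrices over an extremal algebra with applications to periodic graphs,'' \emph{Math. Methods Oper. Res.}, vol.~46, 1997.
\bibitem{hartmann} M. Hartmann and C. Arguelles, ``Transience bounds for long walks,'' \emph{Math. Oper. Res.}, vol.~24, no.~2, 1999.
\end{thebibliography}

\end{document}
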